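\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pA}{\underline{p_A}}
\newcommand{\pB}{\overline{p_B}}
\newcommand{\KMP}{K_{\mathrm{MP}}}
\newcommand{\E}{\mathbb{E}}

\title{Certified Robustness of Message-Passing Networks\\ against Polynomially Many Edge Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies graph neural networks (GNNs) against the addition and deletion of edges. The certificate of Wang, Jia, Cao, and Gong and its sparsity-aware counterpart are optimal for arbitrary classifiers. For given label probabilities, they cover a number of flips that does not grow with the graph. We show that the same noise and the same probabilities certify \emph{polynomially many} flips for message-passing networks with finite-precision messages, whatever their weights. Suppose that the noise adds each absent edge with probability $p$ and that every node feature occurs at least $m$ times. For bounded depth and degree and $w$-bit aggregates, we certify $\Omega(\sqrt{pm/w})$ flips, for both node and graph classification. This is tight up to polylogarithmic factors when $w$ is polylogarithmic. For instance, on bounded-degree graphs with $N$ nodes and no features, the certified size for a network of fixed dimensions rises from a constant to $\Omega(\sqrt{N/\log N})$.
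\end{abstract}

\section{Introduction}

GNNs are standard models for classifying nodes and graphs, and a few well-chosen edge modifications can change their predictions~\cite{zugner18}. Randomized smoothing~\cite{cohen,lee} defends against this by returning the most likely prediction on a noisy copy of the graph.

Wang, Jia, Cao, and Gong~\cite{wang} flip each node pair independently. From bounds on the two largest label probabilities they derive a \emph{certified perturbation size} $K$, and they show that it is tight for arbitrary classifiers. Bojchevski, Gasteiger, and G\"unnemann~\cite{boj} give the corresponding certificate when edges and non-edges are flipped at different rates. Neither certificate grows with the graph. With flip probability $0.3$ and probability bounds $0.9$ and $0.1$, one gets $K=1$ on every graph.

However, the classifier that makes $K$ tight knows which pairs were attacked and inspects exactly those. A GNN treats nodes with equal features alike, and in each layer it compresses a whole noisy neighborhood into a short vector. Wang et al.\ leave it as future work to exploit information about the GNN. We show that these two properties, which do not depend on the weights, change the order of magnitude of the certificate.

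First, we prove that a small perturbation barely changes the joint distribution of all node embeddings. We view the network as a communication protocol between blocks of the adjacency matrix. A block says too little to reveal a typical one of its pairs. The main step is to pass from a typical pair to \emph{every} pair, although the graph may have no symmetries and the weights may be tailored to it. Second, we give a one-layer network that nearly attains the resulting bound.

Our contributions are the following.
\begin{itemize}
\item We prove an explicit certified size of order $\sqrt{pm/w}$ for bounded depth and degree. It covers the noise of~\cite{wang} and sparsity-aware noise, including rates $p$ that vanish as the graph grows (Theorem~\ref{thm:main}).
\item We show that no certificate for this class of networks can exceed $\sqrt{pm}$ by more than logarithmic factors (Theorem~\ref{thm:tight}).
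\item For arbitrary degrees and features, we show that every successful attack must touch a fixed small set of pairs (Theorem~\ref{thm:all}).
\end{itemize}
The improvement is asymptotic. Our constants are large, and we claim no gain on graphs of benchmark size.

\section{Background}

\subsection{Message Passing for Node and Graph Classification}

Let $V$ be a set of $N\ge2$ nodes with fixed features. We identify an undirected graph on $V$ with its set of edges. A \emph{feature class} is a maximal set of nodes with equal features, and $m$ is the size of the smallest feature class. Without features, $m=N$.

A \emph{message-passing network of depth $L\ge1$ and width $w$} acts on a graph $y$ as follows. The initial state $h_v^0$ is the feature of $v$. For $\ell=1,\dots,L$,
\begin{align}
a_v^\ell&=\sum_{u:\,uv\in y}\mathrm{msg}_\ell\big(h_v^{\ell-1},h_u^{\ell-1}\big),\label{eq:agg}\\
h_v^\ell&=\mathrm{upd}_\ell\Big(h_v^{\ell-1},\,a_v^\ell,\,\{\!\{(h_x^{\ell-1},a_x^\ell):x\in V\}\!\}\Big).
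\end{align}
The sum is taken in a commutative monoid with at most $2^w$ elements, and $\{\!\{\cdot\}\!\}$ denotes a multiset. We assume $w\ge\log_2N$, increasing $w$ if necessary. The functions $\mathrm{msg}_\ell$ and $\mathrm{upd}_\ell$ are shared by all nodes and are otherwise arbitrary. They need not be continuous or efficiently computable, and the states may have infinite precision.

The predicted label $f(y)$ is any function of $h^L(y)=(h^L_v)_{v\in V}$.
\begin{itemize}
\item \textbf{Node classification.} The label is read from the state of a target node.
\item \textbf{Graph classification.} The label is read from the multiset of states.
\end{itemize}

Exact sums of $d$-dimensional messages with $b$-bit fixed-point entries have width at most $d(b+\log_2N)$. Maxima also fit~\eqref{eq:agg}, and means and attention are quotients of two sums. Thus GIN~\cite{gin}, GAT~\cite{gat}, and GCN~\cite{gcn} are covered when their messages are rounded to fixed point. GCN uses one extra layer to compute degrees.

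\subsection{Adversarial Structural Perturbation}

The clean graph is $G$, and the integer $\Delta\ge1$ bounds its degrees. The attacker knows $G$ and the network. It chooses a set $\delta$ of node pairs and presents the symmetric difference $G\oplus\delta$. The size of the perturbation is $\|\delta\|_0=|\delta|$. The degrees of $G\oplus\delta$ are not restricted.

\section{Certified Robustness}

\subsection{Randomized Smoothing with Binary Noise}

Fix $0<p<q<1$ with $p\le1/2$, and put $\gamma=q-p$. For a graph $F$, let $P_F$ be the law of the random graph in which all pairs are independent, each edge of $F$ is present with probability $q$, and each other pair is present with probability $p$. The noise of~\cite{wang}, applied to all pairs, is the case $q=\beta$, $p=1-\beta$. The noise of~\cite{boj} is the case $p=p_+$, $q=1-p_-$. The smoothed classifier is
\[
g(F)=\arg\max_c\ \Pr_{y\sim P_F}(f(y)=c).
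\]
Let $X\sim P_G$ and $Y\sim P_{G\oplus\delta}$. As in~\cite{wang}, we are given a label $c_A$ and bounds
\begin{equation}\label{eq:bounds}
\Pr(f(X)=c_A)\ge\pA>\pB\ge\max_{c\ne c_A}\Pr(f(X)=c).
\end{equation}
We write $\Gamma=\sqrt{\pA}-\sqrt{\pB}$.

\subsection{Theoretical Certification}

\subsubsection{Overview}

For fixed noise, the laws of $X$ and $Y$ are almost disjoint once $\|\delta\|_0$ is a large constant. We therefore compare the laws of $h^L(X)$ and $h^L(Y)$, in the Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$.

We cut the adjacency matrix into blocks so that the $k$ attacked pairs lie in different blocks. The blocks can have side $n\approx m/(k\Delta^2)$. In each layer, a block reports its contribution to the aggregates of its nodes. By an inequality of Jayram~\cite{jayram}, the squared effects of flips in different blocks on these reports are subadditive up to a constant factor. So it suffices to treat one flip.

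A block reports about $nw$ bits on $n^2$ pairs, so the squared effect of a typical flip is about $w/(pn)$ per layer. To compare a given pair with a typical pair of its block, we delete the other edges at their four endpoints. The two pairs then become exactly symmetric. The deleted edges lie in other blocks, so they influence the report of this block only through \emph{earlier} layers. The cost of deleting them is therefore bounded by induction on the layer.

\subsubsection{Deriving the distance bound}

Define
\[
\kappa=\frac{q(1-p)}{p(1-q)},\qquad \Psi=\min\big\{2(512\Delta)^{L-1},\ L\kappa^{4\Delta}\big\}.
\]
The first term of $\Psi$ suits shallow networks. The second suits deep networks on graphs of small degree.

\begin{lemma}\label{lem:main}
For every message-passing network of depth $L$ and width $w$, and every $\delta$,
\[
H\big(h^L(X),h^L(Y)\big)\le405\,\|\delta\|_0\,\Delta\sqrt{\frac{\Psi w}{pm}}.
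\]
\end{lemma}
\begin{proof}See Section~\ref{sec:lemma}.\end{proof}

\subsubsection{Deriving the certified perturbation size}

\begin{theorem}[Certified Perturbation Size]\label{thm:main}
Let $G$ have maximum degree at most $\Delta$, and let every feature class have at least $m$ nodes. Let $f$ be a node or graph classifier given by a message-passing network of depth $L$ and width $w$, and assume~\eqref{eq:bounds}. Then $g(G\oplus\delta)=c_A$, without ties, whenever
\begin{equation}\label{eq:K}
\|\delta\|_0\le\KMP:=\left\lfloor\frac{\Gamma}{600\,\Delta}\sqrt{\frac{pm}{\Psi w}}\right\rfloor .
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{sec:main}.\end{proof}

The next theorem shows that the exponent $1/2$ cannot be improved.

\begin{theorem}[Tightness of the Certified Perturbation Size]\label{thm:tight}
Let $0<\pB<\pA<1$, $\theta=\min\{1-\pA,\pB\}$, and $\sigma=\sqrt{pm+\Delta}$. Put $s=\ln(1/\theta)$ for node classification and $s=\ln(m/\theta)$ for graph classification. Let
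\[
k_0=\left\lceil\frac{(2\sqrt{2s}+4)\,\sigma+2s}{\gamma}+\frac{16}{\gamma^2}\right\rceil,
\]
and assume $k_0\le m-\Delta-1$. For every graph $G$ of maximum degree at most $\Delta$ whose smallest feature class has $m$ nodes, and every target node, there are a network of depth $1$ and width $\log_2N$ that satisfies~\eqref{eq:bounds} and a perturbation with $\|\delta\|_0=k_0$ such that $g(G\oplus\delta)\ne c_A$.
\end{theorem}
\begin{proof}See Section~\ref{sec:tight}.\end{proof}

A weaker guarantee holds with no assumption on degrees or features. Put $\lambda=\max\{8/p,\,(1-q)^{-2}\}$.

\begin{theorem}[Arbitrary Graphs and Features]\label{thm:all}
Let $G$ be any graph with any features. Let $f$ be given by a network of depth $L$ and width $w$, and assume~\eqref{eq:bounds}. For every integer $k\ge1$ there is a set $Z$ of at most $64\lambda k^3LwN/\Gamma^2$ pairs such that $g(G\oplus\delta)=c_A$ whenever $\|\delta\|_0\le k$ and $\delta\cap Z=\emptyset$.
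\end{theorem}
\begin{proof}See Section~\ref{sec:all}.\end{proof}

Some remarks help to place these theorems. The examples use the noise of~\cite{wang} with fixed $\beta$.
\begin{itemize}
\item The smoothed classifier is unchanged, so $\max\{K,\KMP\}$ is always a valid certificate.
\item Repeated features are needed in Theorem~\ref{thm:main}. If $k$ nodes have features of their own, one layer can read the $k$ pairs that join them to the target. A majority vote on these pairs has $\pA=1-e^{-\Omega(k)}$ and is overturned by $k$ flips.
\item Symmetry alone would not give a polynomial size. A permutation-invariant classifier that searches for dense subgraphs notices a clique with $O(\log^2N)$ edges added to the empty graph~\cite[Theorem~1]{eh}.
\item Lemma~\ref{lem:main} is also a limitation of smoothing. For bounded $L$ and $\Delta$ and $pm\gg w$, the label probabilities of a node hardly change when all its edges are deleted.
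\end{itemize}

\subsection{Certification in Practice}

The bounds $\pA$ and $\pB$ are estimated by sampling, exactly as in~\cite{wang}. The numbers $m$ and $\Delta$ are read from the graph, and $L$ and $w$ from the architecture. Formula~\eqref{eq:K} then holds at the confidence level of the estimates. It needs no further samples and no access to the weights. It does require noise on all pairs, so it does not cover the variant in~\cite{wang} that randomizes only the row of the target node. Theorem~\ref{thm:all} is an existence statement, and we give no efficient way to find $Z$.

\section{Evaluation}

Our evaluation is analytic. Fix $0<\pB<\pA<1$, keep $\gamma$ bounded away from zero, and let $pm/\log N\to\infty$. Let $K^*$ be the largest size that is valid for all networks of depth $L$ and width $w$ satisfying~\eqref{eq:bounds}. Theorems~\ref{thm:main} and~\ref{thm:tight} give $\KMP\le K^*<k_0$, which yields the following comparison.

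\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Regime & \cite{wang,boj} & Lower bound on $K^*$ & Upper bound on $K^*$\\\hline
$L,\Delta=O(1)$, $w=O(\log N)$, node & $O(1)$ & $\Omega(\sqrt{pm/\log N})$ & $O(\sqrt{pm})$\\
$L,\Delta=O(1)$, $w=O(\log N)$, graph & $O(1)$ & $\Omega(\sqrt{pm/\log N})$ & $O(\sqrt{pm\log m})$\\
$L=O(1)$; $\Delta,w=(pm)^{o(1)}$ & $O(1)$ & $(pm)^{1/2-o(1)}$ & $(pm)^{1/2+o(1)}$\\
$p,q$ fixed; $\Delta=o(\log m)$; $L,w=m^{o(1)}$ & $O(1)$ & $m^{1/2-o(1)}$ & $m^{1/2+o(1)}$\\\hline
\end{tabular}
\end{center}

For fixed $L$ and $w=(pm)^{o(1)}$, the certified size remains polynomial in $pm$ for degrees up to $(pm)^{1/(L+1)-\varepsilon}$. On the other hand, $\KMP\ge1$ requires $pm\ge600^2\Delta^2\Psi w$, which is far beyond the datasets used in~\cite{wang}.

\section{Related Work}

\subsection{Non-graph Data}

Tight smoothing certificates are due to Cohen et al.~\cite{cohen} for Gaussian noise and to Lee et al.~\cite{lee} for discrete noise. Dvijotham et al.~\cite{dvi} derive certificates from divergences between the input laws. Later work improves Gaussian certificates by estimating gradients~\cite{moh} or probabilities under a second noise distribution~\cite{dsrs}. Schuchardt and G\"unnemann~\cite{inv} introduced the use of a model's invariances, with tight certificates for translations and rotations.

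Our tools come from communication complexity. The combination of mutual information, Hellinger distance, and the cut-and-paste identity is due to Bar-Yossef et al.~\cite{bjks}. Lemma~\ref{lem:add} and its proof are Jayram's~\cite{jayram}. Braverman et al.~\cite{bgmnw} combined it with bounds of the type of Lemma~\ref{lem:info} to study distributed detection. We add the simulation by blocks and the induction over layers, which yield a bound for every perturbation of a given graph.

\subsection{Graph Data}

The closest results are~\cite{wang,boj}. Schuchardt et al.~\cite{equi} use permutation equivariance to extend the latter certificate to graph edit distance, without increasing the number of certified edits. Message-interception smoothing~\cite{intercept} exploits message passing against attacks on node features. White-box certificates~\cite{zugner20} depend on the weights, and GNNCert~\cite{gnncert} certifies a different classifier, built by voting over subgraphs. We know of no earlier certificate for edge-flip smoothing that grows polynomially with the graph for fixed label probabilities and arbitrary weights.

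Loukas~\cite{loukas} used communication bounds to limit what GNNs of given depth and width can compute in the worst case. Chen and Grossman~\cite{cg} and Rashtchian et al.~\cite{rwyz} proved communication lower bounds for detecting randomly placed subgraphs in random graphs. Our setting differs in that the clean graph and the perturbation are both chosen adversarially and may be known when the weights are chosen.

\section{Conclusion and Future Work}

For narrow message-passing networks on low-degree graphs with repeated features, the optimal certified size of edge-flip smoothing is $(pm)^{1/2+o(1)}$, whereas it is constant for arbitrary classifiers. We have not determined the optimal dependence on $w$, $\Delta$, and $L$. It is open whether $\Psi$ can be replaced by a polynomial in $\Delta$ and $L$, and whether the constants can be made small enough for practical use.

\section{Proofs}

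Logarithms in entropies and mutual informations are natural. Besides $H$, we use the triangular discrimination
\[
D(P,Q)=\sum_\tau\frac{(P(\tau)-Q(\tau))^2}{P(\tau)+Q(\tau)}.
\]
Since $(\sqrt P+\sqrt Q)^2\ge P+Q$, we have $H^2\le D$.

\subsection{Blocks and Transcripts}

Fix any partition of $V$ into \emph{groups}. A \emph{block} is the set of all pairs between two groups, or of all pairs inside one group. Its nodes are the nodes of these groups, and $\nu_B$ is their number. Write $y_B=y\cap B$.

In layer $\ell$, the \emph{report} of $B$ lists, for each of its nodes $v$, the part of the sum~\eqref{eq:agg} that comes from edges in $y_B$. The report takes at most $2^{w\nu_B}$ values and is a function of $y_B$ and $h^{\ell-1}$. The reports of all blocks, together with $h^{\ell-1}$, determine $h^\ell$. The \emph{transcript} $\tau^\ell(y)$ consists of all reports of the first $\ell$ layers, so it determines $h^0,\dots,h^\ell$. Let $\Pi^\ell_F$ be its law when $y\sim P_F$. We use three facts.

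\smallskip\noindent\textbf{(F1) Product structure.} For an attainable transcript $\tau$ of $\ell$ layers, let $R_B(\tau)$ be the set of subsets of $B$ that produce the reports of $B$ in $\tau$ when the states are those determined by $\tau$. By induction on the layer, $\tau^\ell(y)=\tau$ if and only if $y_B\in R_B(\tau)$ for all $B$. Hence
\begin{equation}\label{eq:prod}
\Pi^\ell_F(\tau)=\prod_BP_F\big(y_B\in R_B(\tau)\big).
\end{equation}
The factor of $B$ is positive. Both this factor and the conditional law of $y_B$ given the transcript depend on $F$ only through $F\cap B$.

\smallskip\noindent\textbf{(F2) Delay.} The set $R_B(\tau^\ell(y))$ is a function of $(y_B,\tau^{\ell-1}(y))$. Indeed, it depends only on $h^0,\dots,h^{\ell-1}$ and on the reports of $B$.

\smallskip\noindent\textbf{(F3) Symmetry.} Let $\pi$ be a permutation of $V$ that preserves the features and each group. Then $\tau^\ell(\pi y)$ is obtained from $\tau^\ell(y)$ by renaming the nodes. Hence $D(\Pi^\ell_{\pi F},\Pi^\ell_{\pi F'})=D(\Pi^\ell_F,\Pi^\ell_{F'})$ for all graphs $F,F'$.

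\begin{lemma}[Jayram~\cite{jayram}]\label{lem:add}
If the pairs of a set $S$ lie in distinct blocks, then for every graph $F$,
\[
H^2(\Pi^\ell_F,\Pi^\ell_{F\oplus S})\le4\sum_{e\in S}H^2(\Pi^\ell_F,\Pi^\ell_{F\oplus e}).
\]
\end{lemma}
\begin{proof}
For $T\subseteq S$, let $\psi_T$ be the unit vector $\sqrt{\Pi^\ell_{F\oplus T}}$. If $T$ and $T'$ are disjoint, they meet different blocks, and~\eqref{eq:prod} gives $\psi_T\psi_{T'}=\psi_\emptyset\psi_{T\cup T'}$ pointwise. Therefore $\|\psi_T-\psi_{T'}\|=\|\psi_\emptyset-\psi_{T\cup T'}\|$.

Write $S$ as a disjoint union of singletons and empty sets $T_1,\dots,T_r$, where $r\ge2$ is a power of two. For any vectors $x_i$ we have $\sum_{i<j}\|x_i-x_j\|^2\le r\sum_i\|x_i\|^2$. Taking $x_i=\psi_{T_i}-\psi_\emptyset$ gives
\[
\sum_{i<j}\|\psi_\emptyset-\psi_{T_i\cup T_j}\|^2\le r\sum_i\|\psi_\emptyset-\psi_{T_i}\|^2 .
\]
A random perfect matching of the indices contains each pair with probability $1/(r-1)$. So the sets can be merged in pairs while $\sum_i\|\psi_\emptyset-\psi_{T_i}\|^2$ grows by a factor of at most $r/(r-1)$. Repeat until one set remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}\le2\cdot\frac43\cdot\frac43<4$.
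\end{proof}

\begin{lemma}\label{lem:info}
For every graph $F$ and block $B$,
\[
\sum_{e\in B\setminus F}D(\Pi^\ell_F,\Pi^\ell_{F\oplus e})\le\frac8p\,\ell w\nu_B,
\qquad
\sum_{e\in B}D(\Pi^\ell_F,\Pi^\ell_{F\oplus e})\le\lambda\,\ell w\nu_B .
\]
\end{lemma}
\begin{proof}
Let $y\sim P_F$, let $y_e$ be the indicator of $e\in y$, and put $\tau=\tau^\ell(y)$. The pairs are independent, so
\begin{equation}\label{eq:info}
\sum_{e\in B}I(y_e;\tau)\le I(y_B;\tau)\le I(y_B;\tau\mid y\setminus B)\le\ell w\nu_B .
\end{equation}
The last step holds because, given $y\setminus B$, the transcript is determined by the reports of $B$.

Fix $e\in B$. Let $z=\Pr(y_e=1\mid\tau)$ and $\Lambda=\Pi^\ell_{F\oplus e}(\tau)/\Pi^\ell_F(\tau)$. Then
\[
D(\Pi^\ell_F,\Pi^\ell_{F\oplus e})=\E\,\frac{(\Lambda-1)^2}{\Lambda+1}.
\]

Suppose $e\notin F$. Then $I(y_e;\tau)=\E\,\mathrm{kl}(z\|p)$, where the binary relative entropy satisfies
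\[
\mathrm{kl}(z\|p)=\int_p^z\frac{z-x}{x(1-x)}\,dx\ge\frac{(z-p)^2}{2\max\{z,p\}} .
\]
Moreover,
\[
\Lambda=\frac{qz}{p}+\frac{(1-q)(1-z)}{1-p},\qquad
(\Lambda-1)^2=\frac{\gamma^2(z-p)^2}{p^2(1-p)^2}\le\frac{4q\,(z-p)^2}{p^2}.
\]
Since $\Lambda+1\ge q\max\{z,p\}/p$, we get $(\Lambda-1)^2/(\Lambda+1)\le(8/p)\,\mathrm{kl}(z\|p)$.

Suppose $e\in F$. Then $I(y_e;\tau)=\E\,\mathrm{kl}(z\|q)$. By $\gamma\le q$ and Pinsker's inequality,
\[
(\Lambda-1)^2=\frac{\gamma^2(z-q)^2}{q^2(1-q)^2}\le\frac{\mathrm{kl}(z\|q)}{(1-q)^2}.
\]
Taking expectations and summing with~\eqref{eq:info} proves both bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

Let $k=\|\delta\|_0\ge1$, $t=5k\Delta^2$, and $n=\lfloor m/t\rfloor$. Since $H\le\sqrt2$, we may assume that the claimed bound is less than $\sqrt2$. As $\Psi\ge L$ and $p\le1/2$, this gives $m\ge405^2k\Delta^2Lw$. Hence
\begin{equation}\label{eq:n}
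n\ge\frac{m}{10k\Delta^2},\qquad n\ge10^4Lw .
\end{equation}

\paragraph{Step 1: choosing the groups.}
Let $U$ consist of the endpoints of the pairs in $\delta$ and their neighbors in $G$. Then $|U|\le4k\Delta$. Say that two distinct nodes \emph{conflict} if their distance in $G$ is at most $2$ or both lie in $U$. Each node conflicts with at most $\Delta^2+4k\Delta-1<t$ others.

The Hajnal--Szemer\'edi theorem~\cite{hs} states that a graph of maximum degree less than $t$ can be partitioned into $t$ independent sets whose sizes differ by at most one. Apply it to the conflicts inside each feature class. We obtain conflict-free \emph{cells}, each of size at least $n$ and contained in one feature class.

The graph $G\cup\delta$ has no edge inside a cell. Its edges between two cells form a matching, because any two of its neighbors of a node $x$ conflict: either both are neighbors of $x$ in $G$, or $x$ is an endpoint of $\delta$ and both lie in $U$. Also, all endpoints of $\delta$ lie in distinct cells.

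Split each cell into two \emph{groups} by tossing a fair coin for each node. Let $c(A)$ be the size of the cell that contains the group $A$. Consider groups $A$ and $A'$ from different cells. Each node of the first cell falls into $A$ and has no $G$-neighbor in $A'$ with probability at least $1/4$. These events are independent, because $G$ is a matching between the two cells. By Hoeffding's inequality, fewer than $c(A)/8$ of them occur with probability at most $e^{-n/32}$. There are at most $4N^2$ choices of $(A,A')$, and $4N^2e^{-n/32}<1$ by~\eqref{eq:n} and $w\ge\log_2N$. Fix a splitting in which this failure occurs for no choice. We use the blocks of these groups. The pairs of $\delta$ lie in distinct blocks.

\paragraph{Step 2: the quantity for the induction.}
In a graph $F$, call a node of $A$ \emph{spare for $A'$} if it has degree at most $\Delta$ and no neighbor in $A'$. Call $F$ \emph{$j$-admissible} if the following hold.
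\begin{enumerate}
\item[(a)] Its maximum degree is at most $\Delta+1$.
\item[(b)] It has no edge inside a cell, and its edges in each block form a matching.
\item[(c)] For all groups $A,A'$ from different cells, at least $c(A)/8-j$ nodes of $A$ are spare for $A'$.
\end{enumerate}
Admissibility passes to subgraphs and to larger $j$. By Step~1, $G$ is $0$-admissible. Adding an edge between two cells affects only the spareness of its endpoints, and so lowers each count in (c) by at most one. Thus $G\cup\{e\}$ is $1$-admissible for every $e\in\delta$.

For $e\in F$ put $d_\ell(F,e)=D(\Pi^\ell_F,\Pi^\ell_{F-e})$. For $0\le\ell\le L$ define
\[
\varepsilon_\ell=\max\{d_\ell(F,e):\ F\text{ is $(L-\ell+1)$-admissible},\ e\in F\},
\qquad
\eta=\frac{2^{12}w}{pn}.
\]
The transcript of zero layers is empty, so $\varepsilon_0=0$. We will prove
\begin{equation}\label{eq:goal}
\varepsilon_L\le\Psi\eta .
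\end{equation}
In Steps 3--5, fix $1\le\ell\le L$, an $(L-\ell+1)$-admissible graph $F$, and an edge $e=uv\in F$. Let $A\ni u$ and $A'\ni v$ be the groups of its endpoints, and let $B$ be their block.

\paragraph{Step 3: a pair with small effect.}
By (c) and $n\ge16L$, at least $c(A)/16$ nodes of $A$ are spare for $A'$, and at least $c(A')/16$ nodes of $A'$ are spare for $A$. These nodes span at least $c(A)c(A')/256$ pairs of $B\setminus F$. Apply Lemma~\ref{lem:info} to $F-e$, using $\nu_B\le c(A)+c(A')$. For one of these pairs $e'=u'v'$, with $u'\in A$ and $v'\in A'$, the graph $F'=F-e+e'$ satisfies
\begin{equation}\label{eq:typical}
d_\ell(F',e')\le\frac8p\,\ell w\cdot256\left(\frac1{c(A)}+\frac1{c(A')}\right)\le\ell\eta .
\end{equation}
The nodes $u,v,u',v'$ are distinct, because $u$ and $v$ are not spare. Since $u'$ and $v'$ are spare in $F$, the graph $F'$ satisfies (a) and (b). It is therefore $(L-\ell+2)$-admissible.

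Let $S$ be the set of edges of $F-e$ that meet $\{u,v,u',v'\}$. Each of these four nodes meets at most $\Delta$ edges of $S$. Moreover $S\cap B=\emptyset$, because $F\cap B$ is a matching that contains $e$ and avoids $u'$ and $v'$.

The four nodes are isolated in $F-e-S$. So the permutation $(u\,u')(v\,v')$ fixes this graph and maps $e$ to $e'$. It preserves groups and features, and (F3) gives
\begin{equation}\label{eq:sym}
d_\ell(F-S,e)=d_\ell(F'-S,e').
\end{equation}

\paragraph{Step 4: a local formula for the effect.}
For an input $y$ let $R=R_B(\tau^\ell(y))$. Let $\alpha$ and $\alpha'$ be the probabilities of $R$ under the marginals of $P_F$ and $P_{F-e}$ on $B$. Put
\[
\xi(y)=\left(\frac{\alpha-\alpha'}{\alpha+\alpha'}\right)^2\in[0,1].
\]
We have $D(P,Q)=\sum(P+Q)\big(\frac{P-Q}{P+Q}\big)^2$. For $P=\Pi^\ell_F$ and $Q=\Pi^\ell_{F-e}$, all factors of~\eqref{eq:prod} except that of $B$ cancel in the quotient. Since $S\cap B=\emptyset$, the same quotient arises when $F$ is replaced by $F-S$. Writing $\E_J$ for expectation under $P_J$, we obtain
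\begin{equation}\label{eq:local}
d_\ell(F,e)=\E_F\,\xi+\E_{F-e}\,\xi,\qquad d_\ell(F-S,e)=\E_{F-S}\,\xi+\E_{F-e-S}\,\xi .
\end{equation}
By (F2), $\xi$ is a function of $(y_B,\tau^{\ell-1}(y))$. The same statements hold for $(F',e')$, with its own function $\xi'$.

\paragraph{Step 5: the cost of deleting $S$.}
Let $J$ be one of $F$, $F'$, and $F-e=F'-e'$. It contains $S$ and is $(L-\ell+2)$-admissible. Delete $S$ from $J$ in four stages, each of which removes the remaining edges of $S$ at one of the four nodes. A stage removes at most $\Delta$ edges, and these lie in distinct blocks by (b). All intermediate graphs are $(L-\ell+2)$-admissible. Lemma~\ref{lem:add}, the bound $H^2\le D$, and the triangle inequality give
\begin{equation}\label{eq:delete}
H(\Pi^{\ell-1}_J,\Pi^{\ell-1}_{J-S})\le4\sqrt{4\Delta\varepsilon_{\ell-1}}=8\sqrt{\Delta\varepsilon_{\ell-1}} .
\end{equation}

Let $Q_J$ be the joint law of $(y_B,\tau^{\ell-1}(y))$ under $P_J$. The graphs $J$ and $J-S$ agree on $B$. By (F1) they give the same conditional law of $y_B$ given $\tau^{\ell-1}$. Hence $H(Q_J,Q_{J-S})$ equals the left side of~\eqref{eq:delete}.

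By~\eqref{eq:local}, $\sqrt{d_\ell(F,e)}$ is the Euclidean norm of the concatenated vector $(\sqrt{\xi Q_F},\sqrt{\xi Q_{F-e}})$, and similarly for $F-S$. Since $\xi\le1$,
\[
\left|\sqrt{d_\ell(F,e)}-\sqrt{d_\ell(F-S,e)}\right|
\le\sqrt{H^2(Q_F,Q_{F-S})+H^2(Q_{F-e},Q_{F-e-S})}
\le8\sqrt{2\Delta\varepsilon_{\ell-1}} .
\]
The same bound holds for $(F',e')$. Combining both with~\eqref{eq:typical} and~\eqref{eq:sym}, and maximizing over $(F,e)$, gives
\[
\sqrt{\varepsilon_\ell}\le\sqrt{\ell\eta}+\sqrt{512\Delta}\,\sqrt{\varepsilon_{\ell-1}} .
\]
As $\sqrt{512\Delta}\ge22$ and $\sum_{\ell\ge1}\sqrt\ell\,22^{1-\ell}<\sqrt2$, it follows that $\varepsilon_L\le2(512\Delta)^{L-1}\eta$.

For the second term of $\Psi$, take $\ell=L$. Pointwise,
\[
P_J\le\Big(\frac qp\Big)^{|S|}P_{J-S},\qquad P_{J-S}\le\Big(\frac{1-p}{1-q}\Big)^{|S|}P_J .
\]
Use the first inequality in~\eqref{eq:local} for $(F,e)$, and the second for $(F',e')$. With~\eqref{eq:sym}, \eqref{eq:typical}, and $|S|\le4\Delta$, we get
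\[
d_L(F,e)\le\kappa^{|S|}d_L(F',e')\le L\kappa^{4\Delta}\eta .
\]
This proves~\eqref{eq:goal}.

\paragraph{Step 6: summing over the perturbation.}
For $e\in\delta$, the graphs $G$ and $G\oplus e$ are $G\cup\{e\}$ and $G\setminus\{e\}$ in some order. So $H^2(\Pi^L_G,\Pi^L_{G\oplus e})\le d_L(G\cup\{e\},e)\le\varepsilon_L$. Lemma~\ref{lem:add}, \eqref{eq:goal}, and~\eqref{eq:n} give
\[
H^2(\Pi^L_G,\Pi^L_{G\oplus\delta})\le4k\Psi\eta\le40\cdot2^{12}\,\frac{k^2\Delta^2\Psi w}{pm}\le405^2\,\frac{k^2\Delta^2\Psi w}{pm}.
\]
The states $h^L$ are a function of the transcript, and applying a function cannot increase $H$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $H_0=H(h^L(X),h^L(Y))$, and let $x_c$ and $y_c$ be the square roots of $\Pr(f(X)=c)$ and $\Pr(f(Y)=c)$. The label is a function of $h^L$, so $\sum_c(x_c-y_c)^2\le H_0^2$. For $c\ne c_A$, the Cauchy--Schwarz inequality and~\eqref{eq:bounds} give
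\begin{equation}\label{eq:margin}
y_{c_A}-y_c\ge x_{c_A}-x_c-\sqrt2H_0\ge\Gamma-\sqrt2H_0 .
\end{equation}
If $\|\delta\|_0\le\KMP$, Lemma~\ref{lem:main} gives $\sqrt2H_0\le(405\sqrt2/600)\Gamma<\Gamma$. So $c_A$ is the unique most likely label. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

Let $V_1$ be a smallest feature class. One layer, with sums modulo $N$, computes for each node $v$ its number $a_v$ of neighbors in $V_1$. Under $P_G$, this is a sum of independent indicators with variance at most $pm+\Delta=\sigma^2$.

For node classification let $W$ contain only the target, and for graph classification let $W=V_1$. Let $u\in W$ maximize $\E_G\,a_u$, and call this maximum $\mu$. Put $x=\sigma\sqrt{2s}+s$. The classifier outputs a label $c_B\neq c_A$ if $\max_{v\in W}a_v>\mu+x$, and $c_A$ otherwise. By Bernstein's inequality and a union bound,
\[
\Pr(f(X)=c_B)\le|W|e^{-s}=\theta .
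\]
So~\eqref{eq:bounds} holds.

Let $\delta$ join $u$ to $k_0$ of its non-neighbors in $V_1$, which exist because $k_0\le m-\Delta-1$. Under $P_{G\oplus\delta}$, the count $a_u$ has mean $\mu+\gamma k_0$ and variance at most $\sigma^2+k_0$. By the choice of $k_0$, we have $\gamma k_0/2\ge x+2\sigma$ and $\gamma k_0/2\ge2\sqrt{k_0}$. Hence $\gamma k_0\ge x+2\sqrt{\sigma^2+k_0}$. Chebyshev's inequality gives $\Pr(f(Y)=c_B)\ge3/4$, so $g(G\oplus\delta)=c_B$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:all}

Assign the nodes independently and uniformly to $t=4k^2$ groups. Lemmas~\ref{lem:add} and~\ref{lem:info} hold for every such partition. Let $\rho(e)$ be the expectation of $H^2(\Pi^L_G,\Pi^L_{G\oplus e})$ over the partition. Each node belongs to at most $t$ blocks, so Lemma~\ref{lem:info} gives
\[
\sum_e\rho(e)\le\lambda LwNt=4\lambda k^2LwN .
\]
Thus $Z=\{e:\rho(e)\ge\Gamma^2/(16k)\}$ has the stated size.

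Let $\delta$ avoid $Z$, with $\|\delta\|_0\le k$. Its endpoints lie in distinct groups with probability at least $1-\binom{2k}{2}/t\ge1/2$. On this event its pairs lie in distinct blocks, and Lemma~\ref{lem:add} bounds $H_0^2$ by $4\sum_{e\in\delta}H^2(\Pi^L_G,\Pi^L_{G\oplus e})$. The number $H_0=H(h^L(X),h^L(Y))$ does not depend on the partition. Averaging over the event gives
\[
H_0^2\le8\sum_{e\in\delta}\rho(e)<\Gamma^2/2,
\]
and~\eqref{eq:margin} completes the proof. \qed

\end{document}
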